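# Short Walks along Inherited Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Brugger showed that a polyhedron need not inherit its circuits from an extended formulation, and that the circuits inherited from every extension are exactly the edge directions. We prove that these circuits alone suffice to cross any pointed polyhedron quickly. If $P$ has dimension $n$ and $V$ vertices, then any two points of $P$ are joined by a walk in $P$ with $O(n^6\log(n+V))$ steps, each parallel to an edge of $P$. The step lengths may be chosen freely. Hence $O(n^6m)$ steps suffice if $P$ has an extended formulation with $m$ inequalities, and $O(n^7\log(f+1))$ steps suffice if $P$ has $f$ facets. This proves the analogue of the polynomial Hirsch conjecture for such walks. In every fixed dimension $n\ge 15$, the dependence on $V$ and on $m$ is optimal. The logarithmic bound fails if the steps are required to be maximal or monotone. Our proofs combine an average over shadow vertex paths with the volume of the polar as a potential function.

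## 1 Introduction

Many polyhedra in combinatorial optimization are accessible only through an *extended formulation*, a linear system whose solution set $Q$ projects linearly onto the polyhedron $P$ of interest. The *circuits* of $P$ are the edge directions that can arise when the right-hand sides of its description vary. They are the steps of circuit walks and circuit augmentation schemes [6,7,21].

Borgwardt and Brugger [5] asked whether the circuits of $P$ are *inherited* from $Q$, that is, whether they are images of circuits of $Q$. They found that $P$ can have exponentially many circuit directions while $Q$ has only quadratically many. They also determined what always survives: a vector is the image of a circuit in every extension of a pointed polyhedron $P$ if and only if it is an edge direction of $P$ [5, Theorem 6]. Since circuits are used to move through a polyhedron, this raises the following question.

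> *Do the circuits that $P$ inherits from all of its extensions suffice to connect any two points of $P$ by a short walk?*

We show that they do. The number of steps is polynomial in the size of any extended formulation of $P$, whatever its coefficients.

### 1.1 Motivation

The polynomial Hirsch conjecture asserts that any two vertices of an $n$-dimensional polyhedron with $f$ facets are joined by a path of $\mathrm{poly}(n,f)$ edges. The known general bounds are quasi-polynomial [13,17], or linear in $f$ and exponential in $n$ [16]. Other bounds depend on condition numbers [8,9] or on the number of edge directions [2].

Much more is known when all circuits are allowed. If step lengths are free, then $n$ steps suffice [6, Theorem 2]. If every step must be maximal, as in the circuit diameter of [7], Natura [19] recently proved a bound of $O(r^2\log r)$ for polyhedra in standard form with $r$ equations. Both results rest on sign-compatible decompositions into circuits [21]. These decompositions generally require circuits that are not parallel to any edge of $P$, which are exactly the circuits that an extension may fail to provide.

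Walking in an extension does not resolve this difficulty. There are extensions of small diameter [11], but the image of an edge direction of $Q$ need not even be a circuit of $P$.

We therefore keep the actual edge directions of $P$ and allow free step lengths. The polynomial Hirsch conjecture would imply a polynomial bound for such walks between vertices. To our knowledge, this consequence was open, and no general bound better than those for paths of edges was available.

### 1.2 Notation and Definitions

The polyhedra $P$ in which we walk are pointed and have positive dimension. An *edge* is a one-dimensional face, bounded or not. An *edge direction* is a nonzero vector parallel to an edge, with either orientation and any length. The *size* of an extended formulation is its number of inequalities.

An *edge-direction walk* of length $k$ is a sequence $x^{(0)},\dots,x^{(k)}\in P$ in which every difference $x^{(i+1)}-x^{(i)}$ is an edge direction of $P$. In the terminology of [6], this is a feasible circuit walk, subject to the additional requirement that all of its steps are inherited from every extension. We write $\operatorname{dist}_P(x,y)$ for the minimum length of such a walk from $x$ to $y$, and set
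$$\Delta(P):=\sup_{x,y\in P}\operatorname{dist}_P(x,y).$$
Walks can be reversed and concatenated, so $\operatorname{dist}_P$ is symmetric and satisfies the triangle inequality. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.3 Contributions and Outline

Our main result is the following.

**Theorem 1.** *Every $n$-dimensional pointed polyhedron $P$ with $V$ vertices satisfies $\Delta(P)=O(n^6\log(n+V))$.*

Because the dependence on $V$ is logarithmic, the bound survives the exponential growth in complexity that a projection can cause.

**Corollary 1.** *Let $P$ be an $n$-dimensional pointed polyhedron.*

1. *If $P$ has an extended formulation of size $m$, then $\Delta(P)=O(n^6m)$.*
2. *If $P$ has $f$ facets, then $\Delta(P)=O(n^7\log(f+1))$.*

For arbitrary circuits and free step lengths, the dimension alone bounds the number of steps. This is false for inherited circuits. In fact, Theorem 1 and Corollary 1(1) are tight in every fixed dimension $n\geq 15$.

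**Theorem 2.** *For all $n\ge15$ and $k\ge1$, there is an $n$-dimensional polytope $P$ with at most $2^{k+n+3}$ vertices and an extended formulation of size $4k+2n+44$ such that $\operatorname{dist}_P(u,v)\ge k$ for two of its vertices $u,v$.*

Our walks are neither maximal nor monotone. In particular, Theorem 1 does not bound the combinatorial diameter, and it is incomparable with the result of [19]. Neither requirement can be added to Theorem 1. There are polygons with $V$ vertices in which maximal circuit walks need $\Omega(V)$ steps [6, Theorem 3], and for monotonicity we prove the following.

**Theorem 3.** *For every $M\ge3$, there are a four-dimensional polytope with $O(M^3)$ vertices, a vertex $v$, and a linear objective such that every strictly improving edge-direction walk from $v$ to an optimal point has length $\Omega(M)$.*

Section 2 collects our tools. In Section 3, we prove Theorem 1 and apply it to extended formulations and to the partition polytopes that motivated [5]. Section 4 contains the lower bounds, and Section 5 some open questions.

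## 2 Preliminaries

In this section and in Sections 3.1–3.3, $P\subseteq\mathbb R^n$ is pointed and full-dimensional, and $N:=n+1$. For $z\in P$, define
$$E(z):=\{0\}\cup\{g: g\text{ is an edge direction of }P,\ z+g\in P\},\qquad K(z):=\operatorname{conv}E(z).$$
Our first lemma reduces the construction of walks to finding one good edge direction for each linear functional.

**Lemma 1.** *Let $z\in P$ and $d\in\mathbb R^n$.*

*(i) If $d\in K(z)$, then $\operatorname{dist}_P(z,z+d)\le n$.*

*(ii) Let $z\in\operatorname{int}P$, $d\ne0$ and $\tau>0$. Suppose that for every $c$ with $c^\top d=1$ there is an edge direction $g$ with $c^\top g=1$ and $z+\tau g\in P$. Then $\tau'd\in K(z)$ for all $0\le\tau'<\tau$.*

*Proof.* (i) Write $d=\sum_j\lambda_jg_j$ with nonzero $g_j\in E(z)$, $\lambda\ge0$ and $\sum_j\lambda_j\le1$. A basic optimal solution of $\min\{\sum_j\lambda_j:\sum_j\lambda_jg_j=d,\ \lambda\ge0\}$ has at most $n$ nonzero entries. All partial sums of this representation lie in $K(z)\subseteq P-z$, so they define a walk.

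(ii) The edge directions at any vertex span $\mathbb R^n$, so $0\in\operatorname{int}K(z)$. If $\tau'd\notin K(z)$, there is $c\ne0$ with $c^\top g\le\tau'c^\top d$ for all $g\in K(z)$. Then $c^\top d>0$, and we may assume $c^\top d=1$. The hypothesis gives a vector in $K(z)$ on which $c$ takes the value $\tau>\tau'$, a contradiction. ∎

For $z\in\operatorname{int}P$, the polar
$$L_z:=\{\xi:\xi^\top(y-z)\le1\ \text{ for all }y\in P\}$$
is a polytope. It is full-dimensional because $P$ is pointed. We set
$$\|g\|_z:=\max_{\xi\in L_z}|\xi^\top g|,\qquad \Phi(z):=\operatorname{vol}(L_z).$$
By polarity, $\|g\|_z\le1$ if and only if both $z+g$ and $z-g$ lie in $P$. The unit ball of this norm, centered at $z$, is the Macbeath region [18]. Up to scaling, $\log\Phi$ is the universal barrier of Nesterov and Nemirovskii [20].

We derive the properties of $\Phi$ that we need from two classical facts. Let $L\subseteq\mathbb R^n$ be a convex body with centroid $b$.

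* **(F1)** For all $\xi\in L$, we have $b-(\xi-b)/n\in L$ (Minkowski and Radon; see [3]).
* **(F2)** If a linear function $\ell$ has standard deviation $\sigma$ under the uniform distribution on $L$, then $|\ell(\xi)-\ell(b)|\le\sqrt{n(n+2)}\,\sigma$ for all $\xi\in L$ [14, Theorem 4.1].

By (F2) and the Cauchy–Schwarz inequality,
$$\max_L\ell^2\le\bigl(1+n(n+2)\bigr)\bigl(\ell(b)^2+\sigma^2\bigr)=\frac{N^2}{\operatorname{vol}L}\int_L\ell^2. \tag{1}$$

**Lemma 2.** *The function $\Phi$ is convex and differentiable on $\operatorname{int}P$. For $z\in\operatorname{int}P$, the following hold.*

*(i) $\Phi(z+r)\le\Phi(z)$ for every $r$ in the recession cone of $P$.*

*(ii) $\Phi(\lambda z+(1-\lambda)y)\le\lambda^{-n}\Phi(z)$ for all $y\in P$ and $0<\lambda\le1$.*

*(iii) If $z\pm w\in\operatorname{int}P$, then $\Phi(z+w)+\Phi(z-w)\ge(2+\|w\|_z^2)\,\Phi(z)$.*

*(iv) If $p\in P$ and $\nabla\Phi(z)^\top(p-z)\ge0$, then $z-(p-z)/n\in P$.*

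*Proof.* Statements (i) and (ii) follow by taking polars in the inclusions $P-z\subseteq P-(z+r)$ and $\lambda(P-z)\subseteq P-(\lambda z+(1-\lambda)y)$.

If $z+w\in\operatorname{int}P$, the map $\xi\mapsto\xi/(1-\xi^\top w)$ is a bijection from $L_z$ to $L_{z+w}$ with Jacobian determinant $(1-\xi^\top w)^{-N}$. Thus
$$\Phi(z+w)=\int_{L_z}(1-\xi^\top w)^{-N}\,d\xi. \tag{2}$$
It follows that $\Phi$ is convex and differentiable, and that $\nabla\Phi(z)$ is a positive multiple of the centroid $b$ of $L_z$.

For $|a|<1$, we have $(1-a)^{-N}+(1+a)^{-N}\ge2+N^2a^2$. Combining this with (2), and with (1) for $\ell(\xi)=\xi^\top w$, gives (iii).

For (iv), let $\ell(\xi):=\xi^\top(p-z)$. Then $\ell\le1$ on $L_z$ and $\ell(b)\ge0$. By (F1), every $\xi\in L_z$ satisfies $(1+\frac1n)\ell(b)-\frac1n\ell(\xi)\le1$, and hence $-\ell(\xi)/n\le1$. By polarity, $z-(p-z)/n\in P$. ∎

## 3 Short Walks along Edge Directions

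Our walk from $x$ to $y$ returns to the segment $[x,y]$ after at most $n$ steps at a time. We show that it can always advance by a small fraction of its distance to the nearer endpoint (Section 3.1). We then amplify this, so that each round removes a fraction of the *logarithm* of that distance (Section 3.2). Both statements involve only the dimension. The number of vertices enters when we leave the endpoints (Section 3.3).

### 3.1 Short Steps in the Interior

We first show that the edge directions span $\mathbb R^n$ robustly in every norm $\|\cdot\|_z$, however close $z$ is to the boundary. Let
$$\gamma:=9N^2.$$

**Lemma 3.** *Let $z\in\operatorname{int}P$, $\|d\|_z\le1$ and $c^\top d=1$. Then $P$ has an edge direction $g$ with $c^\top g=1$ and $\|g\|_z\le\gamma$.*

We average over parametric objective functions, an idea familiar from analyses of the shadow vertex method [4,8,9,15]. The resulting paths may have very many edges, and we only estimate how much certain linear functions vary along them.

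*Proof.* Assume $z=0$. Let $\xi_1,\dots,\xi_N$ be the vertices of a simplex of maximum volume in $L_0$. The barycentric coordinates of any point of $L_0$ with respect to this simplex have absolute value at most $1$. Therefore
$$\|g\|_0^2\le\Bigl(\sum_{i=1}^N|\xi_i^\top g|\Bigr)^2\le N\sum_{i=1}^N(\xi_i^\top g)^2\qquad\text{for all }g. \tag{3}$$
The functions $s_i(y):=1-\xi_i^\top y$ are nonnegative on $P$. Let $s:=\sum_is_i$ and
$$P':=\{y\in P:s(y)\le5N\},\qquad U:=\{y\in P:s(y)\le4N\}.$$
Both sets are polytopes, since the $\xi_i$ span $\mathbb R^n$. They contain $0$ and $\pm d$, since $s_i(\pm d)\le2$.

For $(w,t)$ in the box $W:=[1,2]^N\times[-6N,6N]$, consider the linear program
$$\min_{y\in P'}\ \sum_{i=1}^Nw_is_i(y)-t\,c^\top y. \tag{4}$$
Every optimal solution $y$ has the following two properties.

* **(a)** If $|c^\top y|\le\frac13$, then $y\in U$. Indeed, comparison with $0$ gives $s(y)\le2N+t\,c^\top y\le4N$.
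* **(b)** If $t=6N$, then $c^\top y\ge\frac13$. Indeed, comparison with $d$ gives $-6Nc^\top y\le4N-6N$. Likewise, $t=-6N$ implies $c^\top y\le-\frac13$.

Let $\mathcal E$ be the set of edges $e$ of $P'$ that meet $U$ in more than one point. For $e\in\mathcal E$, let $g_e$ be the difference of the endpoints of $e\cap U$. Since $e$ does not lie in the hyperplane $s=5N$, the vector $g_e$ is an edge direction of $P$. Put
$$a_e:=(\xi_1^\top g_e,\dots,\xi_N^\top g_e,\ c^\top g_e)\in\mathbb R^{N+1}\setminus\{0\}.$$
The set $W_e$ of parameters in $W$ for which all of $e$ is optimal is a polytope in the hyperplane $a_e^\perp$. Let $\mu_e:=\operatorname{vol}_N(W_e)/\|a_e\|_2$. The projection of $W_e$ along the $i$th coordinate axis has $N$-dimensional volume $\mu_e|a_{e,i}|$. Consequently,
$$\sum_{e\in\mathcal E}\mu_ea_{e,i}^2=\int T_i(\ell)\,d\ell,\qquad\text{where }\ T_i(\ell):=\sum_{e\in\mathcal E:\ W_e\cap\ell\ne\emptyset}|a_{e,i}|. \tag{5}$$
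Here $\ell$ ranges over the lines parallel to the $i$th axis that meet $W$. These lines have total measure $12N$ if $i\le N$, and $1$ if $i=N+1$.

Since the $\xi_i$ span $\mathbb R^n$, the parameters for which the optimal face of (4) has dimension at least two lie in finitely many subspaces of codimension at least two. Almost every line $\ell$ avoids these subspaces. Fix such a line. No point of $\ell\cap W$ belongs to two of the sets $W_e$.

Suppose first that $i\le N$. If $y$ and $y'$ are optimal at two points of $\ell$ with $w_i<w_i'$, then adding the two optimality inequalities gives $s_i(y')\le s_i(y)$. So the intervals $s_i(e\cap U)$, for the edges $e$ counted in $T_i(\ell)$, have disjoint interiors. They have lengths $|a_{e,i}|$ and lie in $[0,4N]$. Hence $T_i(\ell)\le4N$.

Now let $i=N+1$. As $t$ runs from $-6N$ to $6N$, the optimal faces form a connected path of vertices and edges. By (b), $c^\top y$ takes every value in $[-\frac13,\frac13]$ on this path. By (a), it does so inside $U$. All but finitely many of these values are thus attained on segments $e\cap U$ counted in $T_{N+1}(\ell)$. Hence $T_{N+1}(\ell)\ge\frac23$.

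Inserting these estimates in (5) and using (3), we obtain
$$\sum_e\mu_e(c^\top g_e)^2\ge\frac23,\qquad\sum_e\mu_e\|g_e\|_0^2\le N\cdot N\cdot4N\cdot12N=48N^4.$$
So some $e\in\mathcal E$ satisfies $0<\|g_e\|_0^2\le72N^4(c^\top g_e)^2$. The vector $g:=g_e/(c^\top g_e)$ has the required properties. ∎

### 3.2 Long Steps in the Interior

Next, we show that if $P$ extends much farther from $z$ in direction $d$ than in direction $-d$, then much longer steps are available. Let
$$\beta:=\gamma+1,\qquad\varepsilon:=\frac1{24n\beta^2}.$$
Note that $1/\varepsilon=O(n^5)$.

**Lemma 4.** *Let $z\in\operatorname{int}P$ and $R\ge4$, and suppose that $z-d\in P$ and $z+Rd\in P$. Set $\tau:=R^\varepsilon-1$. For every $c$ with $c^\top d=1$, there is an edge direction $g$ with $c^\top g=1$ and $z+\tau g\in P$.*

We apply Lemma 3 far away from $z$ and test whether the resulting direction can be used at $z$. Each failure produces a point of the slice $c^\top(y-z)=\tau$ with a larger value of $\Phi$, and Lemma 2 limits how often this can happen.

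*Proof.* Assume that $z=0$ and that no such $g$ exists. Let $J:=\lfloor\frac12\log_2R\rfloor$ and $h_j:=2^{-j}R$ for $0\le j\le J$. Since $R\ge4$,
$$J\ge\tfrac14\log_2R>\tfrac14\ln R,\qquad h_j\ge\sqrt R\ge1+\tau. \tag{6}$$
Starting with $d_0:=d$, we construct vectors $d_0,\dots,d_J$ such that
$$c^\top d_j=1,\qquad h_jd_j\in P,\qquad\Phi(\tau d_j)\ge\Bigl(1+\frac1{2\beta^2}\Bigr)^j\Phi(\tau d). \tag{7}$$
The points $\tau d_j$ lie in $\operatorname{int}P$ because $0\in\operatorname{int}P$ and $\tau<h_j$.

Given $d_j$ with $j<J$, let $h:=h_{j+1}$ and $u:=hd_j$. Then $u$ is the midpoint of $0$ and $h_jd_j$, so $u\in\operatorname{int}P$ and $\|u\|_u\le1$. Apply Lemma 3 at the point $u$, with direction $u$ and functional $c/h$. After rescaling, we obtain an edge direction $g$ with $c^\top g=1$ and $\|hg\|_u\le\gamma$. Set
$$w:=(g-d_j)/\beta.$$
Then $c^\top w=0$ and $\|hw\|_u\le(\gamma+1)/\beta=1$. Hence both points $h(d_j\pm w)$ lie in $P$, and both points $\tau(d_j\pm w)$ lie in $\operatorname{int}P$.

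On the other hand, $\tau d_j+\beta\tau w=\tau g\notin P$ by assumption, so $\|\tau w\|_{\tau d_j}>1/\beta$. By Lemma 2(iii), one of the two choices $d_{j+1}:=d_j\pm w$ satisfies (7). This completes the construction.

The points $(1+\tau)d_J$ and $-d$ lie in $P$, and
$$\tau d_J=\tfrac1{1+\tau}\cdot0+\tfrac\tau{1+\tau}\cdot(1+\tau)d_J,\qquad0=\tfrac1{1+\tau}\cdot\tau d+\tfrac\tau{1+\tau}\cdot(-d).$$
Two applications of Lemma 2(ii) give
$$\Phi(\tau d_J)\le(1+\tau)^n\Phi(0)\le(1+\tau)^{2n}\Phi(\tau d).$$
Comparing with (7) and using $\ln(1+a)\ge2a/3$ for $0\le a\le\frac12$, we get
$$\frac J{3\beta^2}\le2n\ln(1+\tau)=\frac{\ln R}{12\beta^2}.$$
This contradicts (6). ∎

### 3.3 Leaving the Boundary

The edges at a vertex can be arbitrarily short compared to $P$, so they do not guarantee any progress at the start of the walk. We use edges elsewhere in $P$ that cross a wide slab without vertices. Let $V$ be the number of vertices of $P$, and set
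$$\rho:=N^{-(V+1)}.$$

**Lemma 5.** *For all $x\in P$ and $u\in\operatorname{int}P$, we have $\rho(u-x)\in K(x)$.*

*Proof.* We prove the following claim.

$(*)$ *If $z,y\in P$ and $H:=c^\top(y-z)>0$, then some $g\in E(z)$ satisfies $c^\top g=\rho H$.*

Since $0\in K(x)$, the claim and the separation theorem give $\rho(P-x)\subseteq\operatorname{cl}K(x)$. A convex set and its closure have the same interior, so the lemma follows.

First let $z\in\operatorname{int}P$, say $z=0$. We call $c^\top v$ the *height* of a point $v$. The $V+1$ intervals $(HN^{-j-1},HN^{-j}]$, $0\le j\le V$, are disjoint. So one of them, say $(b/N,b]$, does not contain the height of any vertex of $P$. Note that $b/N\ge\rho H$.

The slice $S:=\{v\in P:c^\top v=b\}$ is a nonempty pointed polyhedron, and $S/N\subseteq\operatorname{int}P$. By Lemma 2, the function $v\mapsto\Phi(v/N)$ is convex on $S$ and does not increase along recession directions. It therefore attains its maximum over $S$ at a vertex $q$ of $S$. Let $\theta:=\nabla\Phi(q/N)$. By convexity,
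$$\theta^\top(v-q)/N\le\Phi(v/N)-\Phi(q/N)\le0\qquad\text{for all }v\in S.$$
So $q$ maximizes $\theta$ over $S$. By linear programming duality, $q$ maximizes $\theta-\mu c$ over $P$ for some $\mu\in\mathbb R$.

The point $q$ is a vertex of $S$ but not of $P$. Hence it lies in the relative interior of an edge $e$ of $P$ on which the height is not constant, and all points of $e$ maximize $\theta-\mu c$ over $P$. By the choice of $b$, the edge $e$ contains a point $p$ of height $b/N$. The point $q/N\in P$ has the same height, so
$$\theta^\top(p-q/N)\ge0.$$
Now Lemma 2(iv) and $N=n+1$ give
$$\frac qN-\frac1n\Bigl(p-\frac qN\Bigr)=\frac{q-p}n\in P.$$
The vector $(q-p)/n$ is parallel to $e$ and has height $b/N\ge\rho H$. Scaling it down proves $(*)$ for interior points.

For arbitrary $z\in P$, take interior points $z_i\to z$ and vectors $g_i\in E(z_i)$ with $c^\top g_i=\rho\,c^\top(y-z_i)>0$. After passing to a subsequence, all $g_i$ are parallel to the same edge. Since $c^\top g_i\to\rho H>0$, they converge to an edge direction $g$ with $c^\top g=\rho H$. As $P$ is closed, $z+g\in P$. ∎

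### 3.4 Assembling the Walk

We can now prove our main result.

**Theorem 1 (restated).** *Every $n$-dimensional pointed polyhedron $P$ with $V$ vertices satisfies $\Delta(P)=O(n^6\log(n+V))$.*

*Proof.* Let $x,y\in P$ be distinct. Edges and vertices of a face are edges and vertices of $P$, so we may replace $P$ by its smallest face containing $x$ and $y$. Working in the affine hull, we may then assume that $P$ is full-dimensional and that
$$z(t):=x+t(y-x)\in\operatorname{int}P\qquad\text{for }0<t<1.$$
By symmetry, it suffices to walk from $x$ to $z(\frac12)$. We proceed in *rounds*. Each round moves from a point $z(t)$ to a point $z(t')\in z(t)+K(z(t))$, which takes at most $n$ steps by Lemma 1(i).

*Phase 1.* By Lemma 5 with $u=z(\frac12)$, one round leads from $x$ to $z(\rho/2)$.

*Phase 2.* Suppose that $0<t\le\frac15$. Let $d:=t(y-x)$ and $R:=(1-t)/t$. Then $z(t)-d=x$, $z(t)+Rd=y$ and $R\ge\max\{4,t^{-1/2}\}$. By Lemmas 4 and 1(ii), one round leads to $z(t')$ for any $t\le t'<tR^\varepsilon$. We choose
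$$t':=t^{1-\varepsilon/3}\le\sqrt t<\tfrac12.$$
This multiplies $\ln(1/t)$ by $1-\varepsilon/3$. At the start of the phase, $\ln(1/t)=\ln(2/\rho)\le(V+2)\ln N$. Hence $t>\frac15$ after at most
$$1+\frac3\varepsilon\ln\bigl((V+2)\ln N\bigr)=O(n^5\log(n+V))$$
rounds.

*Phase 3.* Suppose that $\frac15<t<\frac12$. Then $d:=t(y-x)$ satisfies $\|d\|_{z(t)}\le1$. By Lemma 3, the hypothesis of Lemma 1(ii) holds with $\tau=1/\gamma$. So one round leads to $t':=\min\{\frac12,(1+\frac1{2\gamma})t\}$, and we reach $t=\frac12$ after $O(n^2)$ rounds.

In total, we use $O(n^5\log(n+V))$ rounds of at most $n$ steps each. ∎

### 3.5 Extended Formulations and Fixed-Shape Partition Polytopes

*Proof of Corollary 1.* The polyhedron $P$ has at least $n+V$ nonempty faces: its vertices and one face of each dimension $1,\dots,n$. Their preimages in an extension are distinct nonempty faces, and a system with $m$ inequalities has at most $2^m$ of these. So $n+V\le2^m$. Moreover, every nonempty face of $P$ is an intersection of at most $n$ facets, so $n+V\le(f+1)^n$. Both claims now follow from Theorem 1. ∎

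The motivating example of [5] is the fixed-shape partition polytope $P(X,k,\kappa)\subseteq(\mathbb R^d)^k$. It is the convex hull of the vectors of cluster sums, taken over all partitions of a finite set $X\subseteq\mathbb R^d$ into $k$ clusters of prescribed positive sizes $\kappa_1,\dots,\kappa_k$. It is a projection of a transportation polytope whose circuits are the cyclic exchanges of items between clusters. In general, $P(X,k,\kappa)$ has circuits that do not come from cyclic exchanges [5, Section 3.3]. These circuits are not needed for short walks.

**Corollary 2.** *Let $2\le k\le|X|$. Any two points of $P(X,k,\kappa)$ are joined by a walk in $P(X,k,\kappa)$ with $O(d^7k^8\log|X|)$ steps, each a multiple of the image of a single cyclic exchange.*

*Proof.* Every edge direction is such a multiple [5, Lemma 1]. A cyclic exchange is specified by a sequence of at most $k$ pairs of a cluster and an item. So there are at most $D:=(k|X|+1)^k$ edge directions up to scaling. The hyperplanes orthogonal to them form an arrangement that refines the normal fan [10]. As the dimension is at most $dk$, we obtain $V\le(D+1)^{dk}$ and $\log V=O(dk^2\log|X|)$. Now apply Theorem 1. ∎

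## 4 The Role of Size and Monotonicity

Both of our lower bounds use convex hulls of parallel layers, arranged so that no edge skips a layer.

### 4.1 A Family of Tight Examples

We need a small extended formulation for certain polygons inscribed in a parabola. It is an instance of the reflection technique of Kaibel and Pashkovich [12], applied in homogeneous coordinates.

**Lemma 6.** *For $a>0$, $0<r<1$ and $k\ge0$, the convex hull of the points $(t,t^2)$ with $t\in\{ar^i:0\le i<2^k\}$ has an extended formulation of size $2k+1$.*

*Proof.* Let $v(t):=(1,t,t^2)$, and let $C_l$ be the cone generated by the vectors $v(ar^i)$ with $0\le i<2^l$. The ray $C_0$ needs one inequality. Given $l$, set $\alpha:=a^2r^{2^{l+1}-1}$ and
$$\ell(x):=x_2-\alpha x_0,\qquad u:=(1/\alpha,0,-1),\qquad\sigma(x):=x+\ell(x)u,$$
where $x=(x_0,x_1,x_2)$. Then $\ell\ge0$ on $C_l$, and $\sigma(v(t))=(t^2/\alpha)\,v(\alpha/t)$. So $\sigma$ maps the generator with index $i$ to a positive multiple of the one with index $2^{l+1}-1-i$. It follows that
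$$C_{l+1}=\operatorname{conv}(C_l\cup\sigma(C_l))=\{x+\lambda u:x\in C_l,\ 0\le\lambda\le\ell(x)\}.$$
For the second equality, note that the last set is convex and is the union of the segments $[x,\sigma(x)]$ with $x\in C_l$. Each doubling thus adds two inequalities. Finally, intersect $C_k$ with the plane $x_0=1$. ∎

*Proof of Theorem 2.* First let $n=15$, with coordinates $(t,y)\in\mathbb R\times\mathbb R^{14}$. Let $J:=2^{k+1}+2$ and $t_j:=2^{-j}$ for $3\le j\le J$. Put $S_j:=\{1,\dots,7\}$ for even $j$ and $S_j:=\{8,\dots,14\}$ for odd $j$. *Layer $j$* consists of all points $(t_j,y)$ such that, for one *special* index $i\in S_j$,
$$|y_i|=t_j-4t_j^2\qquad\text{and}\qquad|y_l|=t_j-t_j^2\quad\text{for all }l\ne i.$$
Let $P$ be the convex hull of all layers. It has at most $2^{k+1}\cdot7\cdot2^{14}\le2^{k+18}$ vertices.

*No edge skips a layer.* Averaging the seven nonnegative points of layer $j$ and then changing signs shows that $P$ contains the cube
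$$\{(t_j,y):\|y\|_\infty\le t_j-\tfrac{10}7t_j^2\}. \tag{8}$$
In particular, $\dim P=15$. Consider a segment between points of two layers at heights $t'\ge2t_j$ and $t''\le t_j/2$. The chord of the function $t^2$ between $t''$ and $t'$ has, at $t_j$, the value
$$t_j^2+(t'-t_j)(t_j-t'')\ge\tfrac32t_j^2.$$
So the point of the segment at height $t_j$ satisfies $\|y\|_\infty\le t_j-\frac32t_j^2$. It lies in the relative interior of the cube (8), and the segment is not an edge.

*Every step fails to decrease some linear form.* Let $\mathcal L$ consist of the $28$ linear forms $t\pm y_i$. For $\ell\in\mathcal L$, the concave function $\ell-t^2$ is nonnegative on all layers. Since also $2t-\ell\in\mathcal L$, we obtain
$$t^2\le\ell\le2t\qquad\text{on }P. \tag{9}$$

We claim that every edge direction $g$ satisfies $\ell(g)\ge0$ for some $\ell\in\mathcal L$. If $t(g)\ge0$, one of the forms $t\pm y_1$ works. Otherwise, $g$ is a positive multiple of $p-q$, with $q$ in some layer $j$ and $p$ in layer $j+1$. Let $i\in S_{j+1}$ be the special index of $p$. Since $i\notin S_j$, one of the two forms $\ell=t\pm y_i$ satisfies $\ell(q)=t_j^2$. Both satisfy $\ell(p)\ge4t_{j+1}^2=t_j^2$. This proves the claim.

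By the claim and (9), a step from $x$ to $x'$ satisfies $2t(x')\ge\ell(x')\ge\ell(x)\ge t(x)^2$ for some $\ell\in\mathcal L$. That is,
$$t(x')/2\ge(t(x)/2)^2.$$
Suppose that a walk of length $r$ leads from a vertex in layer $3$ to a vertex in layer $J$. Then $2^{-(J+1)}\ge2^{-4\cdot2^r}$. Hence $4\cdot2^r>2^{k+1}$, and so $r\ge k$.

*An extended formulation.* For $a\in\{0,1\}$, let $P_a$ be the convex hull of the layers with $j\equiv a\pmod2$. Let $G_a$ be the convex hull of the corresponding $2^k$ points $(t_j,t_j^2)$. We claim that $P_a$ is the projection onto $(t,y)$ of the system
$$(t,s)\in G_a,\qquad u_i\ge0\ \ (i\in S_a),\qquad u_i=0\ \ (i\notin S_a),\qquad\sum_iu_i=3s,$$
$$|y_i|\le t-s-u_i\quad(1\le i\le14).$$
Every point of these layers extends to a solution. Conversely, given a solution, write $(t,s)=\sum_j\lambda_j(t_j,t_j^2)$ and $u=3s\sum_{i\in S_a}\nu_i\mathbf e_i$ with convex coefficients $\lambda$ and $\nu$. Then
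$$\bigl(t,(t-s)\mathbf 1-u\bigr)=\sum_{i,j}\lambda_j\nu_i\,\bigl(t_j,(t_j-t_j^2)\mathbf 1-3t_j^2\mathbf e_i\bigr)\in P_a.$$
Since $P_a$ is convex and invariant under sign changes in $y$, it contains $(t,y)$.

By Lemma 6, this formulation has size $(2k+1)+7+28$. Balas' disjunctive formulation [1] for the convex hull of two polytopes has size equal to the sum of their sizes plus two. For $P=\operatorname{conv}(P_0\cup P_1)$, this gives $4k+74$.

For $n>15$, take $P\times[0,1]^{n-15}$. This multiplies the number of vertices by $2^{n-15}$ and adds $2(n-15)$ inequalities. Every edge direction of the product projects to $0$ or to an edge direction of $P$, so the lower bound persists. ∎

### 4.2 Monotone Walks

*Proof of Theorem 3.* Let $J:=M^2$. For $0\le j\le J$, let $D_j\subseteq\mathbb R^2$ be the regular $M$-gon with vertices at radius $r_j:=\cos(\pi/M)^{2(J-j)}$ and at angles $(2i+j)\pi/M$. Then $D_j\subseteq\operatorname{int}D_{j+1}$, and $r_0$ is bounded below by a positive absolute constant. In coordinates $(t,y,s)\in\mathbb R\times\mathbb R^2\times\mathbb R$, let $P$ be the convex hull of the layers
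$$\{\Lambda^j\}\times D_j\times[0,j/J],\qquad0\le j\le J,$$
where $\Lambda$ is sufficiently large. It has $O(M^3)$ vertices. The objective is to minimize $t$.

Consider a segment from layer $j$ to a layer $j'\ge j+2$. Its point at height $\Lambda^{j+1}$ puts weight at most $1/\Lambda$ on the upper endpoint. For large $\Lambda$, this point has $y\in\operatorname{int}D_{j+1}$ and $0\le s\le(j+1)/J$. It thus lies in the relative interior of a polygon contained in $P$, and the segment is not an edge.

So every edge on which $t$ varies joins vertices in two consecutive layers $j$ and $j+1$. Their $s$-coordinates differ by at most $1/J$. Otherwise, $j\ge1$ and exactly one endpoint has $s=0$. The midpoint could then move within $P$ in both directions along the $s$-axis, which is impossible on such an edge. The $y$-coordinates of the endpoints are at distance at least $r_0\sin(\pi/M)$, because their angles differ by an odd multiple of $\pi/M$.

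Any step within $P$ moves $y$ by at most $2$. Hence a strictly improving step along an edge direction changes $s$ by at most
$$\frac2{Jr_0\sin(\pi/M)}=O(1/M).$$
Let $v$ be a vertex of the top layer with $s=1$. All optimal points have $s=0$, so $\Omega(M)$ steps are needed. ∎

## 5 Final Remarks

A projection can lose almost all circuits of a polyhedron, but those that are always inherited connect any two points in a number of steps polynomial in the size of the extension. For free step lengths and fixed dimension $n\ge15$, the worst-case cost of using only these circuits is a factor of order $\log V$.

Several questions remain. We have not tried to optimize the exponent of $n$, and the cube shows only that it must be at least one. We have also not addressed whether the walks can be computed in polynomial time from a rational extended formulation. Finally, the lower bounds for maximal and for monotone walks exclude a logarithmic bound, but not a bound polynomial in the number of facets. Such a bound for maximal steps along edge directions would lie between the theorem of [19] and the polynomial Hirsch conjecture.
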